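\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{assN}{Assumption (N)}
\newtheorem*{assJ}{Assumption (J)}
\newtheorem*{assP}{Assumption (P)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}

\title{Efficient Bayesian Inference on Volatility without Correction:\\ Infinite Variation Jumps and Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A L\'evy process observed with microstructure noise is a basic model for high-frequency prices. The known Bernstein-von Mises (BvM) theorems for its volatility concern a posterior that ignores the jumps and is then shifted and tempered to match a frequentist estimator. They require a Blumenthal-Getoor index below one and, under noise, they inherit the variance of a pre-averaging estimator. We prove a BvM theorem for the ordinary marginal posterior, with no correction. The limiting variance is the inverse Fisher information of the model without jumps, with or without noise, and the jumps need no moments. The prior on the jumps may be misspecified. One fixed compound Poisson law works for every L\'evy measure of index below one. A single three-parameter prior also works for locally stable jumps of every index in $[1,2)$, symmetric or not. We show that the threshold one, for the index and for the remainder in the local stability condition, cannot be reached by any prior. For index below one, the theorem extends to arbitrary jump paths.
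\end{abstract}

\textit{MSC 2020 subject classifications}: Primary 62M09; secondary 62F15, 62G20.

\textit{Keywords and phrases}: Bernstein-von Mises theorem, marginal posterior, misspecified prior, infinite variation, microstructure noise.

\section{Introduction}

Asset prices move both continuously and by jumps, and at high frequency they are recorded with error. The simplest model with all three features is
\begin{equation}\label{model}
Y_{i/n}=\theta^{1/2}W_{i/n}+J_{i/n}+\varepsilon_i,\qquad i=0,\dots,n.
\end{equation}
Here $W$ is a Wiener process, $J$ is an independent L\'evy process without Gaussian part, and the $\varepsilon_i$ are microstructure errors. We want to infer the volatility $\theta$. The law of $J$ is an infinite-dimensional nuisance parameter.

The frequentist theory is well developed. Without jumps, the best asymptotic variance is $2\theta^2n^{-1}$ if there is no noise. It is $8\theta^{3/2}\sigma_\varepsilon n^{-1/2}$ under Gaussian noise of variance $\sigma_\varepsilon^2$ \cite{GJ}. Jumps of low activity are removed by truncation \cite{Man}, noise is handled by pre-averaging \cite{JLMPV}, and \cite{JLK} combines the two. Unrestricted jumps of infinite variation slow down the minimax rate \cite{JR}. If they are locally stable, the parametric rate can be recovered in the absence of noise \cite{JT14,Mies,BFH}. Pre-averaged characteristic functions are used for the noisy case in \cite{JT18}.

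Bayesian practice is to choose a family of jump laws, put a prior on it, and report the marginal posterior of $\theta$; see, e.g., \cite{LWY}. The chosen family is rarely correct, and it has been unclear whether the resulting credible intervals can be trusted. Martin, Ouyang and Domagni \cite{MOD} avoided the question by dropping the jumps from the likelihood. They then shifted and tempered the posterior, and proved a BvM theorem for finite activity jumps without noise.

The closest earlier work is by Wang, Figueroa-L\'opez and Kuffner \cite{WFK}, who extended this adjusted posterior to the model \eqref{model}. They assume that the Blumenthal-Getoor index is below one and, under noise, that $J$ has sixteen moments. The center and variance of their normal limit are those of an auxiliary frequentist estimator. Under noise they use the estimator of \cite{JLK}, whose variance with the usual triangular weight exceeds the efficiency bound. Other Bayesian work on high-frequency data includes \cite{JKM}, on pure-jump models without noise, and \cite{GMSS}, on noisy models without jumps.

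In this paper we study the marginal posterior itself. Our contributions are as follows.
\begin{enumerate}
\item The marginal posterior satisfies a BvM theorem with the efficient variance, with or without noise (Theorem \ref{main}). It needs no shift, temperature, threshold or window length.
\item The theorem covers every L\'evy measure of index below one, with no moment condition, even if the prior on the jumps is a point mass at a wrong law. In this range $J$ need not be a L\'evy process (Theorem \ref{paths}).
\item The theorem covers locally stable jumps of every index $\beta\in[1,2)$. One prior, which does not depend on $n$, serves all these cases at once (Corollary \ref{universal}).
\item The threshold one in these conditions is exact. At the threshold, the conclusion fails for every prior and every data-based adjustment (Theorem \ref{sharp}).
\end{enumerate}
In particular, the posterior median attains the variance $8\theta^{3/2}\sigma_\varepsilon n^{-1/2}$ under noise and infinite variation jumps. We know of no published estimator with this property.

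The model is described in \S\ref{sec:setup}. In \S\ref{sec:compare} we introduce the benchmark without jumps and explain the difficulty. The priors are given in \S\ref{sec:working}, the main results in \S\ref{sec:bvm}, and the extension in \S\ref{sec:ext}. We conclude in \S\ref{sec:concl}. The proofs are in the Appendix.

\section{Model setup}\label{sec:setup}

The time horizon is $[0,1]$. We include the drift in $J$, so that $Ee^{ivJ_t}=e^{t\psi(v)}$ with
\begin{equation}\label{LK}
\psi(v)=ibv+\int\big(e^{ivx}-1-ivx\one_{|x|\le1}\big)\,\nu(dx).
\end{equation}
The Blumenthal-Getoor index of $\nu$, or simply its index, is $\inf\{p>0:\int_{|x|\le1}|x|^p\nu(dx)<\infty\}$. True values carry a star, $\theta^*>0$, and $P_*$ is the true law.

\begin{assN}
The $\varepsilon_i$ are i.i.d.\ $\cN(0,\tau)$ and independent of $(W,J)$. Either $\tau=0$ is known (the case \emph{without noise}), or $\tau^*=\sigma_\varepsilon^2>0$ is unknown (the case \emph{with noise}).
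\end{assN}

For $c=(c_+,c_-)\in[0,\infty)^2$ and $\alpha\in(0,2)$, define the truncated stable L\'evy density
\[
s_{c,\alpha}(x)=\big(c_+\one_{0<x\le1}+c_-\one_{-1\le x<0}\big)|x|^{-1-\alpha}.
\]

\begin{assJ}
There are $\beta\in[1,2)$ and $c^*\in[0,\infty)^2$ such that $\nu^*(dx)=f_1(x)\,dx+\nu_2(dx)$, where:
\begin{enumerate}
\item $f_1\ge0$ vanishes outside $[-1,1]$ and on any half-line whose constant $c^*_\pm$ is zero. For some $r^*<1$ and $C<\infty$, we have $|f_1(x)-s_{c^*,\beta}(x)|\le C|x|^{-1-r^*}$.
\item $\nu_2$ is an arbitrary L\'evy measure of index less than $2-\beta$.
\end{enumerate}
\end{assJ}

\begin{remark}
With $\beta=1$ and $c^*=0$, Assumption (J) says only that the index of $\nu^*$ is below one. This is the class of \cite{WFK} without the moment condition. With $c^*\ne0$ the paths have infinite variation, and (J) is a local stability condition of the kind used in \cite{AJ}. It covers the stable, CGMY and normal inverse Gaussian processes. Nothing is assumed about $\nu^*$ away from the origin.
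\end{remark}

As in \cite{WFK}, the data are the increments $y_i=Y_{i/n}-Y_{(i-1)/n}$. Write $\gamma=(\theta,\tau)$ and
\[
y=z+j,\qquad j_i=J_{i/n}-J_{(i-1)/n},\qquad z\sim\cN(0,\Sigma_\gamma),\qquad \Sigma_\gamma=\tfrac{\theta}{n}I+\tau D,
\]
where $D$ is tridiagonal with $2$ on the diagonal and $-1$ beside it. We write $\Sigma_*=\Sigma_{\gamma^*}$. The decomposition that actually generated the data is $y=z^*+j^*$.

\section{Comparison with the model without jumps}\label{sec:compare}

\subsection{The oracle estimator}

We treat the two cases of (N) together by setting
\[
(N,V)=\begin{cases}(n,\ 2\theta^{*2})&\text{without noise},\\ (n^{1/2},\ 8\theta^{*3/2}\sigma_\varepsilon)&\text{with noise}.\end{cases}
\]
An oracle who sees $J$ can subtract it and work with $z$. The score and the Fisher information for $\theta$ in this Gaussian model are
\[
S(z)=\frac1{2n}\big(\|\Sigma_*^{-1}z\|^2-\tr\Sigma_*^{-1}\big),\qquad I_n=\frac{\tr\Sigma_*^{-2}}{2n^2}.
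\]
Define $\theta_n^\circ=\theta^*+S(z^*)/I_n$. Without noise, this is the realized variance of the Brownian part. It is known \cite{GJ}, and recalled in Lemma \ref{gauss}, that
\begin{equation}\label{oracle}
I_n/N\to1/V,\qquad \sqrt N(\theta^\circ_n-\theta^*)\xrightarrow{\ \mathcal L\ }\cN(0,V).
\end{equation}
Thus $V$ is the efficiency bound even for the oracle.

\subsection{Theoretical challenges}

General semiparametric BvM theorems \cite{BK,CR} start from an expansion of the likelihood that is uniform in the nuisance parameter. Here the likelihood has no closed form, and under noise it does not factorize. The true L\'evy measure may also lie outside the support of the prior.

One could instead regard $j$ as an unknown mean, as in the BvM theorem for the error variance in regression \cite{dJvZ}. That approach needs $j$ to be recovered with standardized squared error $o(\sqrt N)$. When $\beta>1$, the jumps too small to be seen already contribute order $N^{\beta/2}$.

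We therefore recover only the number $S(y-j)$. We construct a statistic $T_n(y)$ that equals $S(z)+o(\sqrt N)$, except with exponentially small probability, under every parameter that the posterior takes seriously. It follows that the Gaussian posteriors given $j$ are nearly the same for most $j$, and so their mixture is nearly normal.

The statistic is a truncated \cite{Man} pre-averaging statistic. The link between the Gaussian score and exponential weights appears in \cite{Xiu,JM}. To pass from exponential bounds under the prior to statements under $P_*$, we use the method of Schwartz \cite{Sch,GGV}, in the form that Kleijn \cite{Kle} calls remote contiguity.

\section{The working model}\label{sec:working}

The working model gives $J$ a drift $b$ and a L\'evy density $f$. We attach to $f$ a stable part $s_{c,\alpha}$, which may be zero, and write $\xi=(b,f,c,\alpha)$. Let $Q_\xi$ be the law of $j$, and let $p_\gamma$ be the density of $\cN(0,\Sigma_\gamma)$. For a prior $\Pi$ on $(\gamma,\xi)$, the marginal posterior of $\theta$ is
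\begin{equation}\label{post}
\Pi_n(B)=\frac{\iint\one_B(\theta)\,p_\gamma(y-j)\,Q_\xi(dj)\,\Pi(d\gamma,d\xi)}{\iint p_\gamma(y-j)\,Q_\xi(dj)\,\Pi(d\gamma,d\xi)}.
\end{equation}

\begin{assP}\hfill
\begin{enumerate}
\item Under $\Pi$, $\gamma$ is independent of $\xi$. It has a Lebesgue density $\pi$ on $(0,\infty)^2$ that is continuous and positive at $\gamma^*$. Without noise, $\pi$ is a density for $\theta$ alone.
\item For some constant $r_0\in[0,1)$, the quantity
\[
M(\xi)=\max\Big\{|b|,\ c_\pm,\ \frac1\alpha,\ \frac1{2-\alpha},\ \int_{|x|>1}f,\ \sup_{0<|x|\le1}|x|^{1+r_0}|f-s_{c,\alpha}|(x)\Big\}
\]
satisfies $\Pi(M>x)\le\exp(-e^{x^2})$ for large $x$. If $c_+^*c_-^*=0$, we require $r_0<2-\beta$.
\item For every $R$ there is $C$ such that, for large $n$,
\[
\Pi\Big(|c_\pm-c^*_\pm|\le\tfrac1n,\ \ (c_+^*+c_-^*)|\alpha-\beta|\le\tfrac1n,\ \ \inf_{0<|x|\le R}f(x)\ge n^{-C}\Big)\ge n^{-C}.
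\]
\end{enumerate}
\end{assP}

The tail bound in (P)-2 holds whenever $M$ is bounded. Condition (P)-3 involves $\nu^*$ only through its leading singularity $(c^*,\beta)$. The prior need not approximate any other feature of $\nu^*$, nor the drift.

\begin{example}\label{ex:fixed}
Fix $b$ and one Merton, Kou or variance gamma L\'evy density $f$ that charges both half-lines. Let the prior on $\xi$ be the point mass at $(b,f,0,1)$. Then (P)-2 and (P)-3 hold with $r_0=0$ for every $\nu^*$ of index below one. The same is true of any prior on a compact set of parameters of these families.
\end{example}

\begin{example}\label{ex:univ}
Let $b=0$ and $f(x)=s_{c,\alpha}(x)+(2\pi)^{-1/2}e^{-x^2/2}$. Give $(c_+,c_-,\alpha)$ the density on $[0,\infty)^2\times(0,2)$ that is proportional to $\exp(-2e^{\bar M^2})$, where
\[
\bar M=1+c_++c_-+\alpha^{-1}+(2-\alpha)^{-1}.
\]
This density is continuous and positive, and $M\le\bar M$ with $r_0=0$. Hence (P)-2 and (P)-3 hold for every $\nu^*$ satisfying (J).
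\end{example}

\section{Bernstein-von Mises theorems}\label{sec:bvm}

Our main result says that, to first order, the marginal posterior is the one the oracle would report. We write $TV$ for the total variation distance.

\begin{thm}\label{main}
Under Assumptions (N), (J) and (P), the marginal posterior \eqref{post} satisfies
\begin{equation}\label{bvm}
TV\big(\Pi_n,\ \cN(\theta_n^\circ,V/N)\big)\xrightarrow{\ P_*\ }0,\qquad n\to\infty.
\end{equation}
Here $V/N=2\theta^{*2}n^{-1}$ without noise, and $V/N=8\theta^{*3/2}\sigma_\varepsilon n^{-1/2}$ with noise.
\end{thm}

By \eqref{bvm}, the posterior $q$-quantile equals $\theta_n^\circ+\Phi^{-1}(q)\sqrt{V/N}+o_{P_*}(N^{-1/2})$ for each $q\in(0,1)$. Together with \eqref{oracle}, this gives the following.

\begin{cor}\label{universal}
Assume (N), and take the prior of Example \ref{ex:univ} with a continuous positive $\pi$. Then \eqref{bvm} holds for every $\gamma^*$, every drift and every $\nu^*$ satisfying (J). Equal-tailed credible intervals have asymptotically exact coverage. The posterior median $\hat\theta_n$ satisfies $\sqrt N(\hat\theta_n-\theta^*)\to\cN(0,V)$ in law.
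\end{cor}

The next result shows where any such theorem must stop.

\begin{thm}\label{sharp}
Assume (N). Fix $\gamma^*$, a drift, a L\'evy measure $\nu_0$ and $\epsilon>0$. Let $\Pi_n$ be any sequence of distributions computed from $y$. Then there is an even function $g$ with $0\le g(x)\le\epsilon x^{-2}\one_{|x|\le1}$ such that \eqref{bvm} fails when $\nu^*=\nu_0+g\,dx$.
\end{thm}

\begin{remark}
Taking $\nu_0=0$ shows that ``index below one'' cannot be replaced by ``index at most one''. Taking $\nu_0$ stable shows that $r^*<1$ cannot be replaced by $r^*\le1$ in (J). The idea that small jumps can pass for Brownian variance is that of \cite{JR}. Here it is used at the boundary index, for a fixed L\'evy measure, and with noise allowed.
\end{remark}

\section{Extension to more general jump processes}\label{sec:ext}

When the jumps have low activity, their timing may be misspecified too. They may cluster, excite each other, or occur at fixed dates, while the working model remains a L\'evy process.

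\begin{thm}\label{paths}
Assume (N). Let $J$ be any process independent of $(W,\varepsilon)$ such that $J_t=b^*t+\sum_{s\le t}\Delta J_s$ and $\sum_{s\le1}|\Delta J_s|^p<\infty$ almost surely, for some $p\in(0,1)$. If the prior satisfies (P) with $\beta=1$ and $c^*=0$, then \eqref{bvm} holds.
\end{thm}

This includes the finite activity processes of \cite{MOD}, and it applies to the priors of both examples.

\section{Conclusion}\label{sec:concl}

A posterior that ignores the jumps needs to be corrected. A posterior that models them, even wrongly, does not, provided that the prior satisfies (P). The only feature of the L\'evy measure that the prior must be able to match is a leading singularity of index at least one. The posterior is then as accurate, to first order, as if the jumps had been observed.

The price is computational, since \eqref{post} generally requires simulation of the latent jumps. Our results keep the constant volatility and Gaussian noise of the main theorems of \cite{WFK}. They do not cover the stochastic volatility extension that \cite{WFK} gives in the case without noise. When $\beta>1$, we do not claim that the bound $2-\beta$ on the index of $\nu_2$ is optimal.

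\appendix

\section{Preliminary lemmas}

Put $m=n/N$, $h=N^{-1/2}$ and $\omega=1-\beta/2\in(0,1/2]$. Choose exponents in the following order.
\begin{itemize}
\item $p\in(0,2-\beta)$ exceeds the index of $\nu_2$. If $c^*_+c^*_-=0$, it also exceeds $r_0$.
\item $r<1$ exceeds $r_0$, $r^*$, $p$ and $\beta/2$.
\item $\kappa$ satisfies $\max\{r-\beta/2,\ p/2\}<\kappa<\omega$.
\item $\eta>0$ satisfies $\kappa+7\eta<\omega$ and $r/2+3\eta<1/2$.
\end{itemize}
The constants $C,c_0>0$ may change from line to line. They may depend on the truth, the prior and these exponents, but not on $n$ or on the running parameter $(\gamma,\xi)$. All bounds are for large $n$. \emph{The notation $a\lesssim b$ means $a\le C(\log n)^Cb$.} Without noise, statements about $\tau$ are void.

We write $\nu=f\,dx$, $s=s_{c,\alpha}$, $s^*=s_{c^*,\beta}$ and $\mathcal S_n=\{\xi:M(\xi)\le\sqrt{\log n}\}$. For complex $a,b$ with nonpositive real parts, we use
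\begin{equation}\label{expo}
|e^a-e^b|\le|a-b|,\qquad|e^a-e^b-(a-b)|\le|a-b|(|a|+|b|).
\end{equation}
The matrices $n\Sigma_\gamma$ have common eigenvectors, and their eigenvalues are $\Lambda_k=\theta+4n\tau\sin^2\frac{k\pi}{2(n+1)}$.

\begin{lem}\label{gauss}
We have $0\le(\Sigma_*^{-1})_{ik}\le CNe^{-c_0|i-k|/m}$. Each row of $\Sigma_*^{-1}$, extended by zero at $k=0$ and $k=n+1$, has total variation at most $CN$. Moreover, $\tr\Sigma_*^{-1}\le CnN$, $\sum_k(\Lambda_k^*)^{-l}\le CN$ for $1\le l\le4$, and \eqref{oracle} holds.
\end{lem}

\begin{proof}
Without noise, $\Sigma_*^{-1}=(n/\theta^*)I$ and the claims are immediate. With noise, write $\Sigma_*=\tau^*(2\cosh\lambda\cdot I-\mathsf A)$. Here $\mathsf A$ is the adjacency matrix of a path and $2\cosh\lambda=2+\theta^*/(n\tau^*)$, so $\lambda$ is of order $n^{-1/2}$. By the Neumann series, the entries of $\Sigma_*^{-1}$ are nonnegative and at most those of the corresponding inverse on $\mathbb Z$. The latter are $e^{-\lambda|i-k|}/(2\tau^*\sinh\lambda)$.

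Off the diagonal, each extended row has nonnegative second differences. It is therefore monotone on either side of the diagonal, which bounds its variation. The trace bound follows from the entry bound. The bounds on the sums follow from it and $\Lambda_k^*\ge\theta^*$.

A Riemann sum gives $I_n/N\to\frac12\int_0^\infty(\theta^*+\tau^*\pi^2x^2)^{-2}dx=1/V$. Finally, $S(z^*)=\frac12\sum_k(\zeta_k^2-1)/\Lambda^*_k$ with i.i.d.\ standard normal $\zeta_k$, and Lyapunov's theorem applies.
\end{proof}

We compare L\'evy measures at a frequency slightly below $\sqrt N$. Set $u=N^{-\eta}$, $w=u\sqrt N$, and
\[
a_\pm=c_\pm w^\alpha,\qquad a^*_\pm=c^*_\pm w^\beta,\qquad \delta=\delta(\xi)=\sum_\pm\big(|a_\pm-a_\pm^*|+a^*_\pm|\alpha-\beta|\big).
\]
For a signed measure $\mu$, let $\rho_t(\mu)=\int(1\wedge t^2x^2)\,|\mu|(dx)$. By (J) and (P)-2, both $\mu=\nu^*-s^*dx$ and $\mu=\nu-s\,dx$ with $\xi\in\mathcal S_n$ satisfy
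\begin{equation}\label{rem}
\rho_t(\mu)\lesssim t^r\quad(t\ge1),\qquad\int_{|x|\le1}|x|\,|\mu|(dx)\lesssim1.
\end{equation}

\begin{lem}\label{exponent}
Uniformly in $\xi\in\mathcal S_n$, $v\in\mathbb R$ and $1\le t\le\sqrt N$,
\begin{align*}
|\psi^*(tv)|&\lesssim(1+v^2)t^\beta,&|\psi(tv)|&\lesssim(1+v^2)(t+t^\alpha),\\
|\re(\psi-\psi^*)(wv)|&\lesssim(1+v^2)(\delta+w^r),&|(\psi-\psi^*)(wv)|&\lesssim(1+v^2)(\delta+w).
\end{align*}
\end{lem}

\begin{proof}
Evaluate \eqref{LK} at $tv$ with a signed measure $\mu$, and split the integral at $|x|=1/t$. The real part is at most $2(1+v^2)\rho_t(\mu)$ in absolute value. The modulus is at most
\[
2(1+v^2)\Big(\rho_t(\mu)+t|b|+t\int_{1/t<|x|\le1}|x|\,|\mu|(dx)\Big).
\]
The first two claims follow from \eqref{rem} and direct integration of $s^*$ and $s$.

For the other two, \eqref{rem} leaves only $\mu=(s-s^*)dx$ to consider. Work on one half-line, drop the sign from $a_\pm$, and substitute $x\mapsto x/w$. We have
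\[
|ax^{-\alpha}-a^*x^{-\beta}|\le|a-a^*|x^{-\alpha}+a^*|\alpha-\beta|\,|\log x|\,(x^{-\alpha}+x^{-\beta}).
\]
Integrating against $(1\wedge x^2)\,dx/x$ gives $\rho_w(\mu)\lesssim\delta$. The remaining term is $\int_1^w|ax^{-\alpha}-a^*x^{-\beta}|\,dx$. If $\alpha\ge1$, the same inequality shows that it is $\lesssim\delta$. If $\alpha<1$, then $ax^{-\alpha}\le Mw/x$ and $a^*x^{-\beta}\le(\delta+Mw)/x$ on $[1,w]$, so it is $\lesssim\delta+w$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}

Deleting the jumps of $J$ larger than $R_0\ge1$ preserves (J). It changes $(y,z^*)$ with probability at most $\nu^*(|x|>R_0)$, which is arbitrarily small. We may therefore assume that $\nu^*$ is supported in $[-R+1,R-1]$ for some $R\ge2$.

Let $P_{\gamma,\xi}$ denote the working model. Let $P_\Pi$ be the joint law of $(\gamma,\xi,z,j,y)$ when the parameter is drawn from $\Pi$, and let $\Pi(\cdot\mid y)$ be its conditional law given $y$. A superscript $y$ denotes the marginal law of the data. The proof has four steps: a Kullback-Leibler bound, posterior contraction, approximation of the score, and a local expansion.

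\subsection{A Kullback-Leibler bound}

\begin{lem}\label{kl}
$\KL(P_*^y\,\|\,P^y_\Pi)\le N^\kappa$.
\end{lem}

\begin{proof}
Let $E_n$ be the set on which $|\gamma-\gamma^*|\le1/n$, $\xi\in\mathcal S_n$, and the event in (P)-3 holds. Then $\Pi(E_n)\ge n^{-C}$. By convexity,
\[
\KL(P_*^y\|P^y_\Pi)\le C\log n+\sup_{E_n}\KL(P_*^y\|P^y_{\gamma,\xi}).
\]
Fix $(\gamma,\xi)\in E_n$. Let $\tilde j$, with law $\tilde Q$, be coupled with $j^*$, and put $d=j^*-\tilde j$. Apply the chain rule to the pair $(\tilde j,y)$, and then use convexity and $\Lambda_k/\Lambda^*_k=1+O(1/n)$. This gives
\begin{equation}\label{chain}
\KL(P_*^y\|P^y_{\gamma,\xi})\le\KL(\tilde Q\|Q_\xi)+E\,d^\top\Sigma_*^{-1}d+C.
\end{equation}
If the $d_i$ are i.i.d., Lemma \ref{gauss} and $\|\Sigma_*^{-1}\|\le n/\theta^*$ give
\begin{equation}\label{iid}
E\,d^\top\Sigma_*^{-1}d\le CN\,n\Var d_1+C(nEd_1)^2.
\end{equation}

Split each L\'evy process into a drift, the compensated jumps of size at most $h$, and the larger jumps. The process defining $\tilde j$ has the drift and the small jumps of $\xi$. Its large jumps are specified below.

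On $E_n$ we have $\int x^2|s-s^*|\lesssim1/n$. We also have $|s-s^*|(x)\lesssim n^{-1}|x|^{-3}\le|x|^{-1}$ for $h\le|x|\le1$. In this range, therefore,
\begin{equation}\label{ff1}
|f-f_1|\lesssim|x|^{-1-r},\qquad\text{and}\qquad f\lesssim|x|^{-1-p}\ \text{ on a half-line with }c_\pm^*=0.
\end{equation}

\emph{Drift.} The drift in this splitting is $b-\int_{h<|x|\le1}x\,\nu(dx)$. By \eqref{ff1}, it differs from its true counterpart by $\lesssim1$.

\emph{Large jumps.} Keep the true large jumps that come from $f_1$. Move each one that comes from $\nu_2$ away from zero by an independent uniform amount in $(0,1/n)$. Since $\nu_2(|x|>h)\le CN^{p/2}$, these moves contribute $O(1)$ to \eqref{iid}.

The resulting L\'evy density on $|x|>h$ is $\tilde f=f_1+f_2$, where $\int f_2\le CN^{p/2}$. It is at most $n^C$ and vanishes outside $[-R,R]$, so $\log_+(\tilde f/f)\lesssim1$. We use the entropy formula for Poisson processes and the inequality
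\[
a\log(a/b)-a+b\le C\big(1+\log_+(a/b)\big)\frac{(a-b)^2}{a+b}.
\]
They give
\[
\KL(\tilde Q\|Q_\xi)\le\int_{|x|>h}\Big(\tilde f\log\frac{\tilde f}f-\tilde f+f\Big)\lesssim\int_{|x|>h}\frac{(f_1-f)^2}{f_1+f}+\int f_2.
\]
For fixed $x_0>0$, the region $|x|>x_0$ contributes $\lesssim1$ to the first integral on the right. A half-line with $c^*_\pm=0$ contributes $\lesssim N^{p/2}$, by \eqref{ff1}. On a half-line with $c_\pm^*>0$, we have $f_1\ge s^*/2$ near zero. The integrand there is $\lesssim|x|^{\beta-1-2r}$, which contributes $\lesssim N^{r-\beta/2}$.

\emph{Small jumps.} Let $\mu,\mu'$ be L\'evy measures on $[-h,h]$. Define $\mathsf d(\mu,\mu')$ as $\sqrt n$ times the $L^2$-Wasserstein distance between their centered increments over time $1/n$. Then $\mathsf d$ obeys the triangle inequality, and $\mathsf d^2$ is subadditive over independent components. Sharing the common jumps gives $\mathsf d^2\le\int x^2\,d|\mu-\mu'|$. Thus $\nu_2$ and any half-line with $c_\pm^*=0$ contribute $\lesssim h^{2-p}+1/n$ to $\mathsf d^2$.

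Now take a half-line with a positive constant, say $x>0$. Put $f_0=f-s+s^*$ on $(0,h]$. Both $f_0/s^*$ and $f_1/s^*$ tend to one uniformly on $(0,h]$, and $\mathsf d^2(f,f_0)\lesssim1/n$.

We couple $f_0$ and $f_1$ monotonically. For $i=0,1$, let $\mathcal T_i(x)=\int_x^hf_i$, and let $q_i:(0,\infty)\to(0,h)$ be its inverse. Applying $q_0$ and $q_1$ to the marks of one Poisson measure with Lebesgue intensity gives $\mathsf d^2(f_0,f_1)\le\int_0^\infty(q_0-q_1)^2$.

As a function of $x^{-\beta}$, each $\mathcal T_i$ vanishes at $h^{-\beta}$ and has derivative $(1+o(1))c_+^*/\beta$. Hence $q_0/q_1$ is bounded above and below, and
\[
|q_0^{-\beta}-q_1^{-\beta}|\le C|\mathcal T_0(q_0)-\mathcal T_0(q_1)|=C|\mathcal T_1(q_1)-\mathcal T_0(q_1)|\lesssim q_1^{-r}.
\]
It follows that $|q_0-q_1|\lesssim q_1^{1+\beta-r}$, and so
\[
\mathsf d^2(f_0,f_1)\lesssim\int_0^hx^{2+2\beta-2r}f_1(x)\,dx\lesssim h^{2+\beta-2r}.
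\]

Use independent copies of the coupling for the $n$ increments. The small jumps then contribute $\lesssim N^{p/2}+N^{r-\beta/2}$ to \eqref{iid}. All terms in \eqref{chain} are $o(N^\kappa)$.
\end{proof}

Call a sequence of events \emph{negligible} if its $P_\Pi$-probability is at most $\exp(-N^{\kappa+\eta})$ for large $n$.

\begin{lem}\label{transfer}
If $\mathcal E_n$ is negligible, then $\Pi(\mathcal E_n\mid y)\to0$ in $P_*$-probability.
\end{lem}

\begin{proof}
Fix $t>0$ and let $B=\{y:\Pi(\mathcal E_n\mid y)>t\}$. Markov's inequality gives $P_\Pi^y(B)\le t^{-1}\exp(-N^{\kappa+\eta})$. The data processing inequality and Lemma \ref{kl} give $P_*^y(B)\log(1/P^y_\Pi(B))\le N^\kappa+\log2$. Hence $P_*^y(B)\to0$.
\end{proof}

\subsection{Posterior contraction}

\begin{lem}\label{contract}
There are deterministic parameter sets $A_n$ such that $\Pi(A_n\mid y)\to1$ in $P_*$-probability and, uniformly on $A_n$ and in $v\in\mathbb R$,
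\begin{equation}\label{An}
\begin{aligned}
|\theta-\theta^*|&\lesssim N^{(\omega-1)/2},&|\re(\psi-\psi^*)(\sqrt Nv)|&\lesssim(1+v^2)N^{1/2-\eta},\\
|\tau-\tau^*|&\lesssim N^{-2/3},&|(\psi-\psi^*)(\sqrt Nv)|&\lesssim(1+v^2)N^{1/2+\eta}.
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: tests.} Let $\ell=\lceil m\rceil$ and $g_l=\min(l,2\ell-l)/\ell$. Define
\[
\bar y_i=\sqrt N\sum_{l=1}^{2\ell-1}g_l\,y_{2\ell(i-1)+l},\qquad1\le i\le\lfloor n/(2\ell)\rfloor.
\]
These variables involve disjoint increments and disjoint noise terms, so they are i.i.d. Their number is of order $N$. Their characteristic function is $\exp(-\varsigma^2v^2/2+\Psi(v))$, where
\[
\varsigma^2=\frac\theta m\sum_lg_l^2+\frac{2N}\ell\tau,\qquad\Psi(v)=\frac1n\sum_l\psi(\sqrt Ng_lv).
\]
The coefficient of $\theta$ is bounded above and below. With noise, so is that of $\tau$.

Fix a nonzero smooth $\varphi:\mathbb R\to[0,1]$ supported in $[1,2]$. Let $\varphi_1,\dots,\varphi_4$ be $\varphi(x)$, $\varphi(x/2)$, $\varphi(-x)$ and $\varphi(-x/2)$. Consider the sample means $\hat\mu_k$ of the following i.i.d.\ variables, with thresholds $t_k$:
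\[
\begin{array}{lll}
k=0:&\cos\bar y_i,&t_0=N^{(\omega-1)/2},\\
k=1,\dots,4:&\varphi_k(u\bar y_i),&t_k=N^{-1/2-3\eta},\\
k=5\text{ (with noise only)}:&\cos y_{2i},&t_5=n^{-1/3}.
\end{array}
\]
Let $\mu_k$ and $\mu_k^*$ be their expectations under $P_{\gamma,\xi}$ and $P_*$.

Write $\varphi_k(x)=\int\hat\varphi_k(v)e^{ivx}dv$ and $\Gamma(v)=e^{-\varsigma^2u^2v^2/2}$. If $\varsigma\le C$, a Gaussian tail bound gives $\int\hat\varphi_k\Gamma=O(n^{-2})$. In that case
\begin{equation}\label{muk}
\mu_k=\int\hat\varphi_k(v)\,\Gamma(v)\big(e^{\Psi(uv)}-1\big)\,dv+O(n^{-2}),\qquad1\le k\le4.
\end{equation}
In particular, $\mu_k^*\lesssim N^{-\omega}$ for $1\le k\le4$, by Lemma \ref{exponent}. Since $6\eta<\omega$, Chebyshev's inequality gives
\begin{equation}\label{accept}
\hat\mu_k-\mu_k^*=o_{P_*}(t_k)\quad\text{for every }k.
\end{equation}

Suppose that $|\mu_k-\mu_k^*|>2t_k$. Then $|\hat\mu_k-\mu^*_k|\le t_k$ implies $|\hat\mu_k-\mu_k|\ge|\mu_k-\mu^*_k|/2$. For $k=0,5$, Hoeffding's inequality bounds the $P_{\gamma,\xi}$-probability of this event by $2e^{-c_0N^\omega}$. For $1\le k\le4$, the summands have variance at most $\mu_k^*+|\mu_k-\mu_k^*|$. Bernstein's inequality then gives the bound
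\[
2\exp\Big(-\frac{c_0Nt_k^2}{\mu_k^*+t_k}\Big),\qquad\text{where}\quad\frac{Nt_k^2}{\mu_k^*+t_k}\gtrsim N^{\omega-6\eta}.
\]
So each event $\{|\mu_k-\mu_k^*|>2t_k,\ |\hat\mu_k-\mu_k^*|\le t_k\}$ is negligible. By (P)-2, so is $\{\xi\notin\mathcal S_n\}$. Lemma \ref{transfer} and \eqref{accept} show that the posterior concentrates on
\[
A_n=\{(\gamma,\xi):\xi\in\mathcal S_n,\ |\mu_k-\mu_k^*|\le2t_k\text{ for every }k\}.
\]

\emph{Step 2: linearization.} Work on $A_n$, and put $\epsilon_n=\exp(-\sqrt{\log n}/4)$. This tends to zero faster than any power of $1/\log n$. Since $N^{1/2}+N^{\alpha/2}\le2N\epsilon_n$, Lemma \ref{exponent} gives $|\Psi(1)|\lesssim\epsilon_n$. It also gives
\[
|\Psi^*(uv)|\lesssim\frac{1+v^2}{N^{\omega}},\qquad|(\Psi-\Psi^*)(uv)|\lesssim(1+v^2)\frac{\delta+w}N,\qquad|\Psi(uv)|\lesssim(1+v^2)\,\bar\epsilon,
\]
where $\bar\epsilon=\min\{\epsilon_n,\ N^{-\omega}+\delta/N\}$.

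We have $\mu_0=e^{-\varsigma^2/2}\re e^{\Psi(1)}$. The constraint for $k=0$ therefore forces $\varsigma^2-\varsigma^{*2}\to0$ uniformly. More precisely,
\begin{equation}\label{vs}
|\varsigma^2-\varsigma^{*2}|\le C\big(t_0+|(\Psi-\Psi^*)(1)|\big)\lesssim t_0+u^{-2}(\delta+w)/N.
\end{equation}
So \eqref{muk} applies. Subtract its true counterpart, using
\[
\Gamma(e^\Psi-1)-\Gamma^*(e^{\Psi^*}-1)=\Gamma(e^\Psi-e^{\Psi^*})+(\Gamma-\Gamma^*)(e^{\Psi^*}-1).
\]
By \eqref{expo}, this expression differs from $\Psi-\Psi^*$ by at most
\[
|\Psi-\Psi^*|\big(|\Psi|+|\Psi^*|+Cu^2v^2\big)+u^2v^2|\varsigma^2-\varsigma^{*2}|\,|\Psi^*|,
\]
with $\Psi$ and $\Psi^*$ evaluated at $uv$. Note that $N^{-\omega}\le u^2$ and $N^{1-\omega}t_0\le N^{1/2-3\eta}$. The constraints for $1\le k\le4$ thus give
\begin{equation}\label{lin}
N\Big|\int\hat\varphi_k(v)(\Psi-\Psi^*)(uv)\,dv\Big|\lesssim\mathcal R:=N^{1/2-3\eta}+(\delta+w)(\bar\epsilon+u^2).
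\end{equation}

\emph{Step 3: inversion.} Since $\varphi_k(0)=\varphi_k'(0)=0$, Fubini's theorem gives
\[
N\int\hat\varphi_k(v)\Psi(uv)\,dv=\frac1m\sum_l\int\varphi_k(wg_lx)\,\nu(dx).
\]
By \eqref{rem}, replacing $\nu$ by $s\,dx$ changes this by $\lesssim w^r\le\mathcal R$. Removing the truncation of $s$ at $|x|=1$ changes it by $\lesssim1$. After these replacements, the four values are $a_\pm H(\alpha)$ and $2^{-\alpha}a_\pm H(\alpha)$, where
\[
H(\alpha)=\frac1m\sum_lg_l^\alpha\int\varphi(x)x^{-1-\alpha}dx.
\]
The same holds for the true parameter. Hence, for each sign,
\[
|aH(\alpha)-a^*H(\beta)|\lesssim\mathcal R,\qquad|2^{-\alpha}aH(\alpha)-2^{-\beta}a^*H(\beta)|\lesssim\mathcal R.
\]
On $[0,2]$, the function $H$ is bounded above and below, uniformly in $n$. It is also uniformly Lipschitz, because $m^{-1}\sum_l|\log g_l|\le C$. Eliminating $aH(\alpha)$ gives $a^*|\alpha-\beta|\lesssim\mathcal R$. The first inequality then gives $|a-a^*|\lesssim\mathcal R$. So $\delta\lesssim\mathcal R$.

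Since $\bar\epsilon\le\epsilon_n$, the term $\delta(\bar\epsilon+u^2)$ can be absorbed on the left. This leaves
\[
\delta\lesssim N^{1/2-3\eta}+w(\bar\epsilon+u^2).
\]
In particular $\delta\lesssim w$, and so $\bar\epsilon\lesssim N^{-\omega}\le u^2$. The same display now gives $\delta\lesssim N^{1/2-3\eta}$. Lemma \ref{exponent}, with $v/u$ in place of $v$, yields the two bounds on $\psi-\psi^*$ in \eqref{An}.

By \eqref{vs}, $|\varsigma^2-\varsigma^{*2}|\lesssim t_0$, and in particular $\theta\le C$. With noise, $\mu_5=e^{-\tau-\theta/(2n)}\re e^{\psi(1)/n}$ and $|\psi(1)|\lesssim1$. Hence $|\tau-\tau^*|\lesssim n^{-1/3}=N^{-2/3}$. In both cases it follows that $|\theta-\theta^*|\lesssim t_0$.
\end{proof}

\subsection{Approximation of the score}

\begin{lem}\label{score}
Let $x_n=\sqrt N/\log n$. There are functions $T_n:\mathbb R^n\to\mathbb R$ such that
\[
P_{\gamma,\xi}\big(|S(z)-T_n(y)|>3x_n\big)\le\exp(-N^{\kappa+\eta})
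\]
for all $(\gamma,\xi)\in A_n$. The same bound holds under $P_*$, with $z=z^*$.
\end{lem}

\begin{proof}
The only property of the parameter that we use is \eqref{An}, which the true parameter satisfies trivially.

Put $G=N^{-1/2}\Sigma_*^{-1}$, so that $S(z)=\|Gz\|^2/(2m)-\tr\Sigma_*^{-1}/(2n)$. Obtain $G^\circ$ from $G$ by deleting the entries with $|i-k|>m\log^2n$. By Lemma \ref{gauss}, $|G_{ik}|\le C\sqrt N$ and $\|G-G^\circ\|\le n^{-10}$.

Let $U=G^\circ z$, $\tilde U=G^\circ j$ and $q=\lceil2m\log^2n\rceil+2$. Within each residue class modulo $q$, the pairs $(U_i,\tilde U_i)$ are independent. Each class has at most $CN$ members.

By \eqref{An}, $(1-e_n)\Sigma_*\le\Sigma_\gamma\le(1+e_n)\Sigma_*$ with $e_n\lesssim N^{(\omega-1)/2}$. Also $(G\Sigma_*G)_{ii}=(\Sigma_*^{-1})_{ii}/N\le C$. Hence $\sigma_i^2=\Var U_i$ satisfies $\sigma_i^2\le C$ and $|\sigma_i^2-\sigma_i^{*2}|\le Ce_n$.

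Take an even $\chi_0\in C_c^\infty$ with $0\le\chi_0(x)\le x^2$ everywhere and $\chi_0(x)=x^2$ on $[-1,1]$. Put $\chi(x)=(\log n)^2\chi_0(x/\log n)$, and define
\[
F(x)=\frac1{2m}\sum_{i=1}^n\chi\big((G^\circ x)_i\big),\qquad B=E_{\gamma,\xi}[F(y)-F(z)].
\]
Let $B^*$ be the value of $B$ at the true parameter, and set
\[
T_n(y)=F(y)-B^*-\frac{\tr\Sigma_*^{-1}}{2n}.
\]
This function depends on the truth, which is harmless because it is used only in the proof. We have
\[
S(z)-T_n(y)=\Big[\frac{\|Gz\|^2}{2m}-F(z)\Big]-\big[F(y)-F(z)-B\big]-\big[B-B^*\big].
\]
We bound each bracket by $x_n$.

\emph{First bracket.} Except with probability $e^{-n}$, we have $\|z\|^2\le Cn$, and then $\|Gz\|^2-\|U\|^2=o(1)$. Next, $0\le U_i^2-\chi(U_i)\le L_i:=U_i^2\one_{|U_i|>\log n}$. For small $c_0$, $Ee^{c_0L_i}\le1+1/n$. Jensen's inequality over the residue classes gives $E\exp(c_0q^{-1}\sum_iL_i)\le e$. Therefore
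\[
P_{\gamma,\xi}\Big(\sum_iL_i>mx_n\Big)\le\exp(1-c_0mx_n/q),\qquad\text{where}\quad mx_n/q\gtrsim\sqrt N.
\]

\emph{Second bracket.} The characteristic function of $\tilde U_i$ is $e^{\Psi_i}$, where $\Psi_i(v)=n^{-1}\sum_k\psi(vG^\circ_{ik})$. This sum has $\lesssim m$ nonzero terms. By \eqref{An} and Lemma \ref{exponent},
\begin{equation}\label{Psii}
\begin{aligned}
|\Psi_i^*(v)|&\lesssim(1+v^2)N^{-\omega},&|\re(\Psi_i-\Psi_i^*)(v)|&\lesssim(1+v^2)N^{-1/2-\eta},\\
|\Psi_i(v)|&\lesssim(1+v^2)N^{-\omega+\eta},&|(\Psi_i-\Psi_i^*)(v)|&\lesssim(1+v^2)N^{-1/2+\eta}.
\end{aligned}
\end{equation}
Let $D_i=\chi(U_i+\tilde U_i)-\chi(U_i)$. Then $|D_i|\lesssim1\wedge|\tilde U_i|$. Since $1\wedge x^2\le C\int_0^1(1-\cos vx)\,dv$, we obtain $ED_i^2\lesssim N^{-\omega+\eta}$.

Apply Bernstein's inequality to the sum of $D_i-ED_i$ over each residue class, at level $mx_n/q$. The exponent is
\[
\gtrsim\frac{N}{N^{1-\omega+\eta}+N^{1/2}}\gtrsim N^{\omega-\eta}.
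\]
A union bound over the $q\le n$ classes controls the second bracket. Since $\omega-\eta>\kappa+\eta$, the exceptional probabilities so far add up to at most $\exp(-N^{\kappa+\eta})$.

\emph{Third bracket.} Since $\chi$ is even, $\chi(x)=\int\hat\chi(v)\cos(vx)\,dv$ with $\hat\chi$ real. Moreover, $\int|\hat\chi(v)|(1+v^2)^2dv\lesssim1$. By the independence of $U_i$ and $\tilde U_i$,
\[
ED_i=\int\hat\chi(v)\,e^{-\sigma_i^2v^2/2}\big(\re e^{\Psi_i(v)}-1\big)\,dv.
\]
By \eqref{expo}, this differs from its true value by at most
\[
\int|\hat\chi|\Big(Ce_nv^2|\Psi_i^*|+|\re(\Psi_i-\Psi^*_i)|+|\Psi_i-\Psi_i^*|\big(|\Psi_i|+|\Psi_i^*|\big)\Big)dv.
\]
Sum over $i$, divide by $2m$, and use \eqref{Psii}. This gives
\[
|B-B^*|\lesssim N^{1/2-\omega/2}+N^{1/2-\eta}+N^{1/2-\omega+2\eta},
\]
so $|B-B^*|=o(x_n)$.
\end{proof}

\subsection{Local asymptotic normality}

Let $Z_k$ be $n$ times the squared $k$th coordinate of $z$ in the eigenbasis of $D$. Put $l(\theta,\tau)=\log p_\gamma(z)$. Then
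\[
\partial_\theta l=\frac12\sum_k\Big(\frac{Z_k}{\Lambda_k^2}-\frac1{\Lambda_k}\Big),\qquad-\partial_\theta^2l=\sum_k\Big(\frac{Z_k}{\Lambda_k^3}-\frac1{2\Lambda_k^2}\Big).
\]
Define $\mathcal Q(z)=\sum_kZ_k/\Lambda_k^{*3}$. For $(\gamma,\xi)\in A_n$, this is a weighted sum of independent $\chi_1^2$ variables. The weights are bounded and add up to $2I_n(1+O(e_n))$. Hence $|\mathcal Q(z)-2I_n|\le N/\log n$, except with probability at most $2\exp(-c_0N/\log^2n)$.

Let $\Theta_n=[\theta^*-N^{-1/5},\theta^*+N^{-1/5}]$. Let $\mathcal G_n(y)$ be the set of pairs $(z,\tau)$ such that
\[
|S(z)-T_n(y)|\le3x_n,\qquad|\mathcal Q(z)-2I_n|\le N/\log n,\qquad|\tau-\tau^*|\le N^{-3/5}.
\]
By Lemmas \ref{transfer}, \ref{contract} and \ref{score}, the event $\{\theta\in\Theta_n,\ (z,\tau)\in\mathcal G_n(y)\}$ has posterior probability tending to one in $P_*$-probability. Conditioning on it changes $\Pi_n$ by $o_{P_*}(1)$ in total variation.

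Under $P_\Pi$, $j$ is independent of $(\gamma,z)$. The conditioned law of $\theta$ is therefore a mixture, over $(z,\tau)\in\mathcal G_n(y)$, of the densities proportional to
\begin{equation}\label{component}
\theta\mapsto\one_{\Theta_n}(\theta)\,\pi(\theta,\tau)\,e^{l(\theta,\tau)}.
\end{equation}
Lemma \ref{score}, applied under $P_*$, also gives
\begin{equation}\label{Ttrue}
T_n(y)=S(z^*)+o_{P_*}(\sqrt N).
\end{equation}
So $\Delta_n=T_n(y)/\sqrt{I_n}$ is tight, and it suffices to work on $\{|\Delta_n|\le K\}$ for fixed $K$.

The following bounds are uniform over such $y$ and over $(z,\tau)\in\mathcal G_n(y)$. First,
\[
\sum_kZ_k/\Lambda_k^{*2}=2S(z)+\sum_k1/\Lambda_k^*=O(N).
\]
At $\theta=\theta^*$ we have $\Lambda_k/\Lambda_k^*=1+O(N^{-3/5})$. It follows that
\[
\partial_\theta l(\theta^*,\tau)=S(z)+O(N^{2/5})=T_n(y)+o(\sqrt N).
\]
Second, $\Lambda_k/\Lambda_k^*=1+o(1)$ uniformly in $k$ and $\theta\in\Theta_n$. Hence
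\[
-\partial_\theta^2l=(1+o(1))\mathcal Q(z)-(1+o(1))I_n=(1+o(1))I_n.
\]
Third, $\pi(\theta,\tau)/\pi(\gamma^*)\to1$ uniformly on $\Theta_n$.

In the variable $t=\sqrt{I_n}(\theta-\theta^*)$, the density \eqref{component} is thus proportional to
\[
(1+o(1))\exp\big(t(\Delta_n+o(1))-\tfrac12t^2(1+o(1))\big),
\]
on intervals that exhaust $\mathbb R$. By dominated convergence, its total variation distance from $\cN(\Delta_n,1)$ tends to zero uniformly. The same is then true of the mixture. We conclude that
\[
TV\big(\Pi_n,\ \cN(\theta^*+T_n(y)/I_n,\ 1/I_n)\big)\xrightarrow{\ P_*\ }0.
\]
Together with \eqref{Ttrue} and \eqref{oracle}, this proves Theorem \ref{main}.\qed

\section{Proof of Theorem \ref{sharp}}

Write $h_n=h$ and $N_n=N$. Let $g_n(x)=\epsilon x^{-2}\one_{h<|x|\le2h}$. This L\'evy density has mass $\epsilon\sqrt N$ and second moment $2\epsilon h$. Let $j'$ be the increments of the corresponding compound Poisson process, independent of $z\sim\cN(0,\Sigma_*)$.

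\emph{Step 1: $j'$ shifts the score.} Put $A=\Sigma_*^{-2}/(2n)$. Then
\[
S(z+j')-S(z)=2z^\top Aj'+j'^\top Aj'.
\]
The first term is centered, with variance $2\epsilon h\sum_k(\Lambda_k^*)^{-3}\le C\sqrt N$. The second has mean $2\epsilon hI_n$. Lemma \ref{gauss} gives $A_{ii}\le CN$ and $\tr A^2\le Cn^2N$. Also $E(j_1')^4\le Ch^3/n$. The variance of the second term is therefore at most
\[
\sum_iA_{ii}^2\,E(j_1')^4+2(2\epsilon h/n)^2\tr A^2\le C\sqrt N.
\]
Hence
\begin{equation}\label{shift}
S(z+j')=S(z)+2\epsilon hI_n+o_P(\sqrt N).
\end{equation}

\emph{Step 2: contiguity.} With probability tending to one, there are at most $N$ jumps, and no time interval of length $3\log^2n/N$ contains three of them. Indeed, the expected number of such triples is $\lesssim N^{-1/2}$. On this event, Lemma \ref{gauss} gives $h\|\Sigma_*^{-1}j'\|_\infty\le C$. Together with Step 1, this shows that $P(j'\in\mathcal X)\to1$, where
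\[
\mathcal X=\{x:\ h\|\Sigma_*^{-1}x\|_\infty\le C,\ \ \|\Sigma_*^{-1}x\|^2\le Cn\sqrt N\}.
\]
Let $L$ be the density of the measure $P(z+j'\in\cdot\,,\ j'\in\mathcal X)$ with respect to the law of $z$. Write $v=\Sigma_*^{-1}x$. A Gaussian integration gives
\[
EL(z)^2\le\sup_{x\in\mathcal X}Ee^{v^\top j'}=\sup_{x\in\mathcal X}\exp\Big(\frac1n\sum_i\int(\cosh(tv_i)-1)g_n(t)\,dt\Big)\le\sup_{x\in\mathcal X}e^{Ch\|v\|^2/n}\le C.
\]
Let $j$ be independent of $(z,j')$. By the Cauchy-Schwarz inequality, the law of $(z+j',j)$ is contiguous to that of $(z,j)$.

\emph{Step 3: bias of the median.} Let $\hat\theta_n(y)$ be the smallest median of $\Pi_n$. Suppose that \eqref{bvm} holds for a L\'evy measure $\nu$, whose increments are $j$. Then
\[
\hat\theta_n(z+j)=\theta^*+S(z)/I_n+o_P(h),\qquad\text{and so}\qquad P(\hat\theta_n>\theta^*)\to\tfrac12.
\]
By Step 2, the expansion remains true with $z+j'$ in place of $z$. By \eqref{shift}, under the measures $\nu+g_n\,dx$,
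\[
P(\hat\theta_n>\theta^*)\to\Phi(2\epsilon/\sqrt V)=:\tfrac12+2\varrho.
\]
Here $\varrho>0$ does not depend on $\nu$.

\emph{Step 4: a fixed L\'evy measure.} Consider finite sums $g$ of functions $g_n$ with disjoint supports in $[-1,1]$, including the empty sum. If \eqref{bvm} fails for one of them, we are done. Otherwise, use Step 3 to choose $n_1<n_2<\cdots$ inductively. We require $2h_{n_1}\le1$, $2h_{n_{k+1}}<h_{n_k}$ and $N_{n_k}h_{n_{k+1}}\le1/k$, as well as
\[
P(\hat\theta_{n_k}>\theta^*)\ge\tfrac12+\varrho\quad\text{under }\nu_0+(g_{n_1}+\dots+g_{n_k})\,dx.
\]
Let $g=\sum_kg_{n_k}$. The terms after the $k$th form a centered L\'evy process, whose variance per unit time is at most $4\epsilon h_{n_{k+1}}$. By convexity and \eqref{iid}, adding them changes the law of the data at sample size $n_k$ by at most $C/k$ in Kullback-Leibler divergence. Pinsker's inequality gives $\liminf_kP(\hat\theta_{n_k}>\theta^*)\ge\frac12+\varrho$ under $\nu_0+g\,dx$. So \eqref{bvm} fails for this measure.\qed

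\section{Proof of Theorem \ref{paths}}

By conditioning and dominated convergence, we may treat $J$ as deterministic. Take as reference the model with $J_t=b^*t$. It satisfies (J) with $\nu^*=0$ and $\beta=1$. Choose the exponents for this model with $p$ at least as large as in the theorem. Construct $\mu_k^*$, $A_n$ and $T_n$ from it.

The actual law of the data enters Appendix \ref{app:main} only through Lemma \ref{kl}, \eqref{accept} and \eqref{Ttrue}. We verify these three facts.

There are at most $CN^{p/2}$ jumps larger than $h$. The other jumps have total absolute size at most $Ch^{1-p}$. A large jump affects at most one summand of each $\hat\mu_k$, and $\lesssim m$ summands of $F$. For the small jumps, use the Lipschitz property of the summands and $\sqrt Nh^{1-p}=N^{p/2}$. Relative to the reference model, each $\hat\mu_k$ thus changes by $O(N^{p/2-1})=o(t_k)$, and $T_n$ changes by $\lesssim N^{p/2}$. This proves \eqref{accept} and \eqref{Ttrue}.

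For Lemma \ref{kl}, consider the running sum of the jumps of size at most $h$. Approximate it by a step function that is reset to the current value whenever the error reaches $h$. There are at most $Ch^{-p}$ steps, each of size between $h$ and $2h$. The error has supremum at most $h$ and total variation at most $Ch^{1-p}$. Let $d$ be its vector of increments. Summation by parts and Lemma \ref{gauss} give $\|\Sigma_*^{-1}d\|_\infty\le CNh$. Therefore
\[
d^\top\Sigma_*^{-1}d\le\|d\|_1\|\Sigma_*^{-1}d\|_\infty\le CN^{p/2}.
\]

These steps and the large jumps of $J$ form a list of $K\le CN^{p/2}$ jumps. Their sizes lie in $[h,R-1]$ in absolute value, for some fixed $R$. Take $(\gamma,\xi)\in E_n$ as in Lemma \ref{kl}. Let $\mathcal E$ be the event that the jumps larger than $h$ in the working model match this list one to one. Here each jump must fall in the same sampling interval as its partner, have the same sign, and exceed it in absolute value by at most $1/n$. By (P)-3,
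\[
P_{\gamma,\xi}(\mathcal E)\ge e^{-\nu(|x|>h)}\,n^{-CK}/K!.
\]
By \eqref{ff1}, $\nu(|x|>h)\lesssim N^{p/2}$. The law $\tilde Q$ of $j$ given $\mathcal E$ thus satisfies $\KL(\tilde Q\|Q_\xi)\lesssim N^{p/2}$.

Under $\tilde Q$, the vector $j^*-\tilde j$ is the sum of four terms. The first is $d$. The second consists of the size errors, and has $\ell^1$ norm at most $K/n$. The third is a drift of size $\lesssim1$. The fourth comes from the compensated small jumps, whose variance per unit time is $\lesssim h^{2-p}+1/n$. By Lemma \ref{gauss} and \eqref{iid}, each has expected squared $\Sigma_*^{-1}$-norm $\lesssim N^{p/2}$. Now \eqref{chain} gives Lemma \ref{kl}, and the theorem follows.\qed

\end{document}
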